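# Optimal Cost-Sensitive Listwise Bounds on NDCG Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies listwise surrogate losses for Normalized Discounted Cumulative Gain (NDCG). Lu et al. bounded the NDCG@k loss by a cost-sensitive listwise loss plus a positive constant. However, such a bound does not show that minimizing the loss finds the best ranking. We construct document weights for which the loss is convex and smooth, and its regret bounds the NDCG@k regret with factor one. The bound holds for every distribution of graded labels, and the ranking is obtained by sorting the scores. At temperature zero the scale of the bound is exactly optimal, for every list length, truncation level and label distribution, among convex surrogates of any dimension with any deterministic decoding. For untruncated NDCG on $n$ documents, the optimal worst-case scale is asymptotic to $\ln^2 n/(4\ln 2)$, whereas the closest earlier bound has scale $\Omega(n)$.

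## 1 Introduction

In document retrieval, a ranking function scores the candidate documents of a query, and the sorted list is evaluated by NDCG [2]. Since NDCG is discontinuous in the scores, training minimizes a surrogate loss.

The guarantees known for such losses are of three kinds. *Loss bounds* state that the surrogate lies above the NDCG loss or a transform of it. Examples are given by Chen et al. [3], Chaudhuri and Tewari [4], Wang et al. [5] and Bruch [6], and by the theorem of Lu et al. [1] on cost-sensitive listwise losses. *Square-root regret bounds* [7,8] control the distance to the best achievable NDCG by the square root of the surrogate regret. *Linear regret bounds* remove the square root. They are known for polyhedral and max-min losses [9,10] and, more recently, for smooth losses [11,12]. The construction of Cao et al. [11] applies to NDCG. It either outputs a random ranking, as in [13], or loses a factor equal to the list length.

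We strengthen the theorem of [1] from a loss bound with an additive constant to a linear regret bound with factor one (Theorem 1). The document weights come from an explicit vector of position margins. We then prove that no convex surrogate gives a regret bound of smaller scale, for any label distribution (Theorem 2). Finally, we determine how the optimal scale grows (Corollary 1).

## 2 Normalized Discounted Cumulative Gain (NDCG)

Fix $n\ge2$ documents and a truncation level $1\le k\le n$. Let $\mathcal Y$ be a finite set of nonzero vectors of nonnegative relevance levels. We assume that $\mathcal Y$ is closed under permutations and contains a nonconstant vector.

We write $x^\downarrow$ for the nonincreasing rearrangement of $x$, and $|x|=\sum_jx_j$ when $x\ge 0$. The discounts and the normalized gains are

$$d_r=\frac{I[r\le k]}{\log_2(1+r)},\qquad \beta_j(y)=\frac{2^{y_j}-1}{\sum_r d_r\,(2^{y^\downarrow_r}-1)}.$$

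A ranking $\pi$ puts document $j$ at position $\pi(j)$. It *sorts* a vector $s$ if $\pi(i)<\pi(j)$ implies $s_i\ge s_j$, so ties may be broken arbitrarily. With $d_\pi=(d_{\pi(j)})_j$, the NDCG@k loss is

$$L_{ndcg@k}(\pi,y)=1-\langle d_\pi,\beta(y)\rangle .$$

Let $P$ be the distribution of the labels given the features of a query, and let $\mu=\mathbb E_P\beta(y)$. The *regret* of $\pi$ is its expected loss minus the least expected loss:

$$\operatorname{Reg}(\pi,P)=\langle d,\mu^\downarrow\rangle-\langle d_\pi,\mu\rangle. \tag{1}$$

When $P$ is a point mass, the regret equals the loss.

Capital letters denote partial sums, as in $D_m=\sum_{r\le m}d_r$ and $D_0=0$. Let $\Pi(x)$ be the convex hull of the rearrangements of $x$. Rado's theorem [14] states that $v\in\Pi(x)$ if and only if the partial sums of $v^\downarrow$ are at most those of $x^\downarrow$ and the totals agree. By the rearrangement inequality, $\max_{v\in\Pi(x)}\langle v,\mu\rangle=\langle x^\downarrow,\mu^\downarrow\rangle$.

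## 3 Listwise Approach

### 3.1 The Existing Cost-Sensitive Bound

Let $s_j$ be the score of document $j$. The losses of [1] are built from a weighted probability of ranking a document first. With weights $\alpha$ and temperature $\tau>0$, this probability is

$$h_j(s;\alpha)=\frac{\alpha_je^{s_j/\tau}}{\sum_t\alpha_te^{s_t/\tau}}. \tag{2}$$

Theorem 1 of [1] bounds $L_{ndcg@k}$ by a weighted sum of terms $-\log_2h_j$, taken over suffixes of the ground truth list, plus a constant $C_2>0$. For $k=1$, the formula in its appendix gives $C_2\ge1$ on every query, although the NDCG loss never exceeds one.

### 3.2 Analysis of Surrogate Bounds

Removing $C_2$ would not be enough. When labels are noisy, the minimizer of an upper bound may still rank the documents wrongly. We therefore ask for an inequality between regrets.

A *convex surrogate* consists of a convex set $\Theta$ in any real vector space, a loss $L:\Theta\times\mathcal Y\to\mathbb R$ that is convex and bounded below in $\theta$, and any map from $\theta$ to a ranking $\pi_\theta$. Put

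$$\operatorname{Reg}_L(\theta,P)=\mathbb E_PL(\theta,y)-\inf_{\theta'}\mathbb E_PL(\theta',y).$$

The surrogate *dominates* NDCG@k if

$$\operatorname{Reg}(\pi_\theta,P)\le\operatorname{Reg}_L(\theta,P)\qquad\text{for all }\theta\text{ and }P. \tag{3}$$

Averaging (3) over queries bounds the excess NDCG risk of a ranking function by its excess surrogate risk.

Any linear regret bound takes the form (3) once the loss is multiplied by its constant. Such bounds must therefore be compared by size. We define the *scale*

$$\operatorname{Sc}_L(P)=\inf_\theta\max_{P'}\operatorname{Reg}_L(\theta,P'), \tag{4}$$

where $P'$ ranges over the distributions obtained from $P$ by permuting the documents. This is the value of the bound at the best starting point that does not know which document is which. Reparametrizing $\theta$ or adding functions of $y$ to the loss does not change it.

## 4 Optimal Cost-Sensitive Listwise Framework

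### 4.1 Position Margins and Loss Function

Let $\kappa=\min(k,n-1)$, and let $\delta_r=d_r-d_{r+1}\ge0$ for $1\le r<n$. Since $1/\log_2(1+r)$ is convex,

$$\delta_1\ge\dots\ge\delta_{\kappa-1},\qquad \delta_r=0\ \text{ for }r>\kappa. \tag{5}$$

Let $A(p,r)=(d_p-d_{r+1})/(r-p+1)$ be the mean of $\delta_p,\dots,\delta_r$. Define

$$\omega_r=\begin{cases}\max\{A(1,r),\,A(r,\kappa)\}, & r\le\kappa,\\[4pt] \displaystyle\max_{1\le p\le r}\Big\{A(p,r)-\sum_{i=p}^{r-1}\frac{i-p+1}{r-p+1}\big(\omega_i-A(p,i)\big)\Big\}, & \kappa<r<n.\end{cases} \tag{6}$$

All $\omega_r$ are nonnegative, as the choice $p=r$ shows in the second case. The *position margins* are the nonincreasing vector $u\in\mathbb R^n$ given by

$$u_r-u_{r+1}=\delta_r+\omega_r,\qquad \sum_ru_r=0. \tag{7}$$

They depend only on $n$ and $k$, and are computed once in $O(n^2)$ time. Put

$$F(\mu)=\langle u,\mu^\downarrow\rangle,\qquad H(\mu)=-\sum_j\mu_j\ln\frac{\mu_j}{|\mu|}.$$

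Each $v\in\Pi(u)$ gives document weights $\alpha_t=e^{-v_t/\tau}$ and a cost-sensitive listwise loss

$$L_{\tau,v}(s,y)=-\tau\sum_j\beta_j\ln h_j(s;\alpha)+C(v,y),\qquad C(v,y)=F(\beta)-\langle v,\beta\rangle-\tau H(\beta). \tag{8}$$

Our loss is the least of these. With $\Phi_\tau(z)=\tau\ln\sum_te^{z_t/\tau}$, it equals

$$L_\tau(s,y)=|\beta|\min_{v\in\Pi(u)}\Phi_\tau(s-v)-\langle\beta,s\rangle+F(\beta)-\tau H(\beta). \tag{9}$$

Formula (9) also defines $L_0$, with $\Phi_0(z)=\max_tz_t$. The device of minimizing over a polytope inside $\Phi_\tau$ is due to Cao et al. [11].

### 4.2 Bounding NDCG Regret by the Cost-Sensitive Listwise Loss

The regret bound rests on two lemmas. The first says that the margins cover the cost of sorting.

**Lemma 1.** *If $v\in\Pi(u)$ and $\pi$ sorts $v$, then for all $\mu\in\mathbb R^n$,*

$$\langle d,\mu^\downarrow\rangle-\langle d_\pi,\mu\rangle\le F(\mu)-\langle v,\mu\rangle.$$

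The second identifies the minimizing weights. It is a form of the known reduction of projections on $\Pi(u)$ to isotonic regression [15,16].

**Lemma 2.** *Let $s_1\ge\dots\ge s_n$. Let $z$ be the vector of increments of the least concave majorant of $m\mapsto S_m-U_m$ on $\{0,\dots,n\}$. Then $v=s-z$ is nonincreasing, lies in $\Pi(u)$, and attains the minimum in (9) for every $\tau\ge0$.*

The proofs are in Appendices A and B.

**Theorem 1.** *For every $\tau\ge0$, the loss $L_\tau(\cdot,y)$ is convex and has infimum zero. For every label distribution $P$, every $s$, and every $\pi$ that sorts $s$,*

$$\operatorname{Reg}(\pi,P)\le\operatorname{Reg}_{L_\tau}(s,P). \tag{10}$$

*In particular, $L_{ndcg@k}(\pi,y)\le L_\tau(s,y)$. Moreover,*

$$\operatorname{Sc}_{L_\tau}(P)\le F(\mu)+\tau|\mu|\ln n. \tag{11}$$

*Proof.* Minimizing a jointly convex function over $v\in\Pi(u)$ preserves convexity in $s$. Up to a term independent of $s$, the expected loss $\mathbb E_PL_\tau(s,y)$ equals

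$$R(s)=\min_{v\in\Pi(u)}\Big\{\big[|\mu|\Phi_\tau(s-v)-\langle\mu,s-v\rangle-\tau H(\mu)\big]+\big[F(\mu)-\langle v,\mu\rangle\big]\Big\}.$$

For $\tau>0$, the first bracket is $\tau|\mu|\,\mathrm{KL}(\mu/|\mu|\,\|\,h)\ge0$. For $\tau=0$, it is nonnegative because a maximum is at least a weighted mean. The second bracket is nonnegative by the rearrangement inequality.

Choose $v$ with $\langle v,\mu\rangle=F(\mu)$, and put $s_j=v_j+\tau\ln(\mu_j+\varepsilon)$. Both brackets tend to zero as $\varepsilon\downarrow0$. Hence $\inf R=0$, and $R(s)=\operatorname{Reg}_{L_\tau}(s,P)$ for all $s$.

Now let $\pi$ sort $s$. Numbering the documents by $\pi$ and applying Lemma 2 gives a minimizing $v$ that is also sorted by $\pi$. By Lemma 1, the second bracket at this $v$ is at least $\operatorname{Reg}(\pi,P)$. This proves (10). For a point mass at $y$ we have $R=L_\tau(\cdot,y)$, which gives the claims about a single label vector.

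Finally, take $s=0$ and $v=0\in\Pi(u)$. This gives $R(0)\le F(\mu)+\tau|\mu|\ln n$, and the right side is invariant under permutations of $\mu$. ∎

Since $L_\tau\le L_{\tau,v}$, every fixed choice of weights in (8) also bounds the NDCG@k loss. If $v$ is $u$ arranged in the ground truth order, then $C(v,y)=-\tau H(\beta)\le0$. The positive constant of [1] is thus replaced by a nonpositive one.

### 4.3 Optimality of the Bound

The converse rests on a geometric property of the margins, proved in Appendix C.

**Lemma 3.** *Let $K$ be a nonempty compact convex set of zero-sum vectors in $\mathbb R^n$. Suppose that for each $v\in K$ there is a rearrangement $a$ of $d$ such that*

$$v-a+b\in K\quad\text{for every rearrangement }b\text{ of }d. \tag{12}$$

*Then $u\in\Pi(v)$ for some $v\in K$.*

**Theorem 2.** *Let $L$ be any convex surrogate that dominates NDCG@k. For every $\theta_0\in\Theta$ there is a ranking $\sigma$ such that*

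$$\operatorname{Reg}_L(\theta_0,P)\ge F(\mu)\quad\text{for every }P\text{ whose mean gain }\mu\text{ is sorted by }\sigma.$$

*Consequently, for every $P$,*

$$\operatorname{Sc}_L(P)\ \ge\ F(\mu)\ =\ \operatorname{Sc}_{L_0}(P).$$

*Proof.* Let $\mathcal S\subset\mathbb R^{\mathcal Y}$ be the closure of $\{w: w\ge L(\theta,\cdot)\text{ for some }\theta\}$. This set is convex, bounded below, and closed under increasing coordinates. A linear functional bounded below on $\mathcal S$ has nonnegative coefficients. The separation theorem therefore gives

$$w\in\mathcal S\iff \mathbb E_Pw(y)\ge\inf_\theta\mathbb E_PL(\theta,y)\ \text{ for all }P. \tag{13}$$

Let $b$ be a rearrangement of $d$. By (1) and (3), $\operatorname{Reg}_L(\theta,P)\ge\langle b-d_{\pi_\theta},\mu\rangle$ for all $P$. By (13), it follows that

$$L(\theta,\cdot)-\langle b-d_{\pi_\theta},\beta(\cdot)\rangle\in\mathcal S.$$

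Any $w\in\mathcal S$ is a limit of vectors $w_i\ge L(\theta_i,\cdot)$, and $\pi_{\theta_i}$ is constant along a subsequence. So there is a rearrangement $a$ of $d$ with $w-\langle b-a,\beta(\cdot)\rangle\in\mathcal S$ for every $b$.

Therefore the set

$$K=\Big\{v:\ \textstyle\sum_jv_j=0,\ \ L(\theta_0,\cdot)-\langle v,\beta(\cdot)\rangle\in\mathcal S\Big\}$$

satisfies (12). It is closed and convex, and it contains $0$.

The set $K$ is also bounded. Let $y$ range over the rearrangements of a nonconstant label vector. The numbers $\langle v,\beta(y)\rangle$ are bounded above uniformly on $K$ and sum to zero, so they are uniformly bounded. Exchanging two unequal labels at documents $i$ and $j$ shows that $v_i-v_j$ is bounded on $K$.

Lemma 3 now gives $v\in K$ with $u\in\Pi(v)$. Let $\sigma$ sort $v$. If $\sigma$ also sorts $\mu$, then (13) yields

$$\operatorname{Reg}_L(\theta_0,P)\ge\langle v,\mu\rangle=\langle v^\downarrow,\mu^\downarrow\rangle\ge\langle u,\mu^\downarrow\rangle=F(\mu).$$

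Every $P$ has a permuted copy whose mean gain is sorted by $\sigma$, so $\operatorname{Sc}_L(P)\ge F(\mu)$. Equality for $L_0$ follows from Theorem 1. ∎

Thus one loss is optimal for all label distributions at once, and the smooth losses $L_\tau$ approach its scale as $\tau\downarrow0$. Nothing is gained by using more than $n$ outputs, by treating the documents asymmetrically, or by replacing sorting with another deterministic rule.

### 4.4 Differences from Convolutional Fenchel–Young Losses

The closest earlier result is that of Cao et al. [11]. The splitting of the regret into two brackets in the proof of Theorem 1 follows their method. The results differ in three respects.

First, their construction minimizes over the polytope of the target measure, which here is $\Pi(d)$. We use $\Pi(u)$, whose extra margins $\omega_r$ make Lemma 1 hold.

Second, their deterministic decoding writes the minimizer as a mixture of rankings and selects the heaviest one. For NDCG this gives regret constant $n$. Their loss is at least the expected NDCG loss of that mixture. After multiplication by $n$, its scale on a query with one relevant document is therefore at least $n(1-D_n/n)=(1-o(1))n$. Our decoding is plain sorting, and for $k=n$ the scale of $L_0$ is $O(\log^2n)$ on every query (Section 5).

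Third, Theorem 2 supplies a matching lower bound. Condition (12) is the invariance condition studied in error diffusion and chairman assignment [17,18], where harmonic numbers arise for the simplex. That case corresponds to $k=1$ with one relevant document, where $F(\beta)=u_1=\sum_{r<n}1/r$. We claim no novelty for that case. Queries with several graded documents require all partial sums of $u$ to be forced at a single point, which is the content of Lemma 3.

### 4.5 A Case: The Smooth Listwise Ranking Approach

For $\tau>0$, let $v$ be the minimizer at $s$, and let $h$ be the corresponding vector (2). The quadratic form of the Hessian of $\Phi_\tau$ in direction $e$ is at most $\|e\|_\infty^2/\tau$. Keeping $v$ fixed therefore gives

$$L_\tau(s+e,y)\le L_\tau(s,y)+\big\langle|\beta|h-\beta,\,e\big\rangle+\frac{|\beta|}{2\tau}\|e\|_\infty^2 .$$

Together with convexity, this shows that $L_\tau$ is smooth with gradient $|\beta|h-\beta$. Figure 1 computes the gradient in $O(n\log n)$ time.

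> **Input:** scores $s$, labels $y$, margins $u$, temperature $\tau>0$
> **Sort** the documents by decreasing score
> **Compute** $z$ as in Lemma 2 by pooling adjacent violators in $s-u$
> **Set** $h_j=e^{z_j/\tau}/\sum_te^{z_t/\tau}$
> **Return** $|\beta|h-\beta$ in the original document order

**Fig. 1.** Gradient of the loss on one query

## 5 Size of the Optimal Bound

**Corollary 1.** *For $1\le m\le n$,*

$$m\sum_{r=m}^{n-1}\frac{1-d_{r+1}}r\ \le\ U_m\ \le\ m\Big(\ln\frac nm+4\Big), \tag{14}$$

*with equality on the left when $k=n$. For binary labels with $m\le n/2$ relevant documents, the optimal scale is*

$$\frac{U_m}{D_m}=\Theta\Big(\frac{m\,\log(n/m)\,\log(1+\min(m,k))}{\min(m,k)}\Big).$$

*If $\mathcal Y$ contains all nonzero binary vectors, the largest optimal scale over all $P$ is*

$$\Theta\Big(\frac{n\log(1+k)}k+\log^2n\Big).$$

*For $k=n$ it is $(1+o(1))\ln^2n/(4\ln2)$. The implied constants are absolute.*

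The proof is in Appendix D.

## 6 Conclusion

We have constructed a cost-sensitive listwise loss whose regret bounds the NDCG@k regret with factor one under sorting. At temperature zero it has the least scale of any convex surrogate with this guarantee, for every label distribution.

Optimality is meant in the sense of (4). Our loss compares each document with the whole list, and we do not claim that it lies below cost-sensitive ListMLE at every score vector. Regret is measured against the best of all ranking functions. No experiments were run.

## A Theoretical Justification of Lemma 1

For an interval of positions $B=[p,q]$, let $|B|$ be its length and $\bar u_B$ the mean of $u$ on it. For $0\le j\le|B|$, put

$$\Gamma_B(j)=\sum_{i=0}^{j-1}(u_{p+i}-\bar u_B),\qquad \rho_B(j)=\sum_{i=0}^{j-1}(d_{p+i}-d_{q-i}).$$

Both vanish at $j=0$ and $j=|B|$. For $p<q$ we have $\rho_B(1)=\rho_B(|B|-1)=d_p-d_q$, while $\Gamma_B(1)=u_p-\bar u_B$ and $\Gamma_B(|B|-1)=\bar u_B-u_q$. Substituting (7) and exchanging the order of summation gives

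$$\phi^-(p,q):=|B|\,\big(\bar u_B-u_q-d_p+d_q\big)=\sum_{r=p}^{q-1}(r-p+1)\big(\omega_r-A(p,r)\big), \tag{15}$$

$$\phi^+(p,q):=|B|\,\big(u_p-\bar u_B-d_p+d_q\big)=\sum_{r=p}^{q-1}(q-r)\big(\omega_r-A(r,q-1)\big). \tag{16}$$

**Step 1: $\phi^+\ge0$.** It suffices to show $\omega_r\ge A(r,t)$ for $r\le t<n$. We use (5).

- If $r>\kappa$, then $A(r,t)=0$.
- If $t<\kappa$, then $A(r,t)\le\delta_r\le A(1,r)$.
- If $r\le\kappa\le t$, then $A(r,t)\le A(r,\kappa)$.

**Step 2: $\phi^-\ge0$.** We first show $\omega_r\ge A(p,r)$ for $p\le r\le\kappa$. For $r<\kappa$, (5) gives $A(p,r)\le A(1,r)$. For $r=\kappa$, the claim is clear if $A(p,\kappa)\le\delta_\kappa=A(\kappa,\kappa)$. Otherwise some $\delta_i$ with $p\le i<\kappa$ exceeds $A(p,\kappa)$. Then so do $\delta_1,\dots,\delta_{p-1}$, and hence $A(1,\kappa)\ge A(p,\kappa)$.

This proves $\phi^-(p,q)\ge0$ for $q\le\kappa+1$. For larger $q$, definition (6) says exactly that

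$$\min_{1\le p\le r}\phi^-(p,r+1)=0\qquad(\kappa<r<n). \tag{17}$$

**Step 3: $\Gamma_B\ge\rho_B$.** We use induction on $|B|$. Steps 1 and 2 settle $j=1$ and $j=|B|-1$, and hence all intervals with $|B|\le2$. For $|B|\ge3$, let $B'=[p+1,q-1]$. On $1\le j\le|B|-1$, the function

$$\Gamma_B(j)-\Gamma_{B'}(j-1)=u_p-j\bar u_B+(j-1)\bar u_{B'}$$

is affine. Its end values are $\Gamma_B(1)$ and $\Gamma_B(|B|-1)$, both at least $d_p-d_q$. Therefore

$$\Gamma_B(j)\ge d_p-d_q+\rho_{B'}(j-1)=\rho_B(j).$$

**Step 4: the lemma.** Number the documents by $\pi$, so that $v$ is nonincreasing. Write $\mu$ as a constant vector plus a nonnegative combination of indicators of nested sets. Both sides of the lemma vanish on constants and are additive along this decomposition. Writing $x(I)=\sum_{i\in I}x_i$, it remains to prove

$$D_m-d(I)\le U_m-v(I)\qquad\text{for every set }I\text{ of size }m.$$

Let $\nu$ be the vector of increments of the least concave majorant of $i\mapsto|I\cap[1,i]|$ on $\{0,\dots,n\}$. The contact points divide the positions into intervals $B$. On each of them $\nu$ equals $j_B/|B|$, where $j_B=|I\cap B|$. Since $v$ and $\nu$ are nonincreasing, two summations by parts give

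$$v(I)\le\langle v,\nu\rangle\le\langle u,\nu\rangle=\sum_Bj_B\bar u_B.$$

Let $I'$ consist of the first $j_B$ positions of each $B$. Step 3 and the monotonicity of $d$ give

$$j_B\bar u_B=u(I'\cap B)-\Gamma_B(j_B)\le u(I'\cap B)-d(I'\cap B)+d(I\cap B).$$

Summing over $B$ yields $v(I)-d(I)\le u(I')-d(I')$. The vector $u-d$ is nonincreasing because $\omega\ge0$. So the right side is at most $U_m-D_m$. ∎

## B Theoretical Justification of Lemma 2

The partial sums of $v$ satisfy $V=S-Z\le U$. Equality holds at $0$, at $n$, and at each $m$ with $z_m>z_{m+1}$. At such an $m$ we get $v_m\ge u_m\ge u_{m+1}\ge v_{m+1}$. If instead $z_m=z_{m+1}$, then $v_m\ge v_{m+1}$ because $s$ is sorted. So $v$ is nonincreasing, and $v\in\Pi(u)$ by Rado's theorem.

For any $v'\in\Pi(u)$, the partial sums of $(s-v')^\downarrow$ form a concave majorant of $S-U$. They are therefore at least $Z$, with the same total. Hence $z\in\Pi(s-v')$. Since $\Phi_\tau$ is convex and symmetric, $\Phi_\tau(z)\le\Phi_\tau(s-v')$. ∎

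## C Theoretical Justification of Lemma 3

**Step 1: an order of tight intervals.** We claim that $1,\dots,n-1$ can be ordered so that each $r$ has an interval $B=[p,q]$, with $p\le r<q$, such that

$$\Gamma_B(r-p+1)=\rho_B(r-p+1),\quad\text{and all other indices in }[p,q-1]\text{ precede }r. \tag{18}$$

Suppose that $r<\kappa$ and $A(r,\kappa)>A(1,r)$. Since $A(1,r)\ge\delta_r$, we get

$$A(r+1,\kappa)>A(r,\kappa)>A(1,r).$$

Also $\delta_{r+1}\le A(r+1,\kappa)$, because either $\delta_{r+1}\le\delta_r$ or $r+1=\kappa$. Now $A(1,r+1)$ is a strict convex combination of $A(1,r)$ and $\delta_{r+1}$, so $A(r+1,\kappa)>A(1,r+1)$.

Hence there is $t\in\{0,\dots,\kappa\}$ with $\omega_r=A(1,r)$ for $r\le t$ and $\omega_r=A(r,\kappa)$ for $t<r\le\kappa$. Use the order

$$1,2,\dots,t;\qquad \kappa,\kappa-1,\dots,t+1;\qquad \kappa+1,\dots,n-1.$$

In the first group take $B=[1,r+1]$, for which (15) vanishes. In the second take $B=[r,\kappa+1]$, for which (16) vanishes. In the third take $B=[p,r+1]$ with $p$ attaining the minimum in (17). This proves (18).

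**Step 2: an operation on partial sums.** Let $\mathcal W$ be the set of sequences $(W_0,\dots,W_n)$, with $W_0=W_n=0$, that lie below the partial sums of some rearrangement of some point of $K$. This set is nonempty, and it is closed because $K$ is compact. By Rado's theorem it suffices to prove $U\in\mathcal W$.

For $B=[p,q]$ with $p<q$, let $O=\{0,\dots,n\}\setminus[p,q-1]$. Let $T_BW$ agree with $W$ on $O$, and put

$$(T_BW)_{p-1+j}=\Big(1-\frac j{|B|}\Big)W_{p-1}+\frac j{|B|}W_q+\rho_B(j),\qquad 0<j<|B|.$$

We show that $W\in\mathcal W$ implies $T_BW\in\mathcal W$.

Permuting the coordinates of $K$ changes neither the hypothesis nor $\mathcal W$. So we may assume that some $v\in K$ has $V_i\ge W_i$ for all $i\in O$. Among such points, take those that maximize $\sum_{i\in O}V_i$. Among these, take $v$ minimizing $\sum_{i\in B}v_i^2$. Let $a$ be as in (12).

The partial sums of $d$ are at least those of $a$, and $v-a+d\in K$. By maximality, the partial sums of $a$ and $d$ agree on $O$. Thus $a=d$ outside $B$, and $a$ rearranges $d$ within $B$.

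Let $b$ be obtained from $a$ by exchanging two coordinates $i,j\in B$. For $0\le\varepsilon\le1$, the point $v+\varepsilon(b-a)$ lies in $K$ and has the same partial sums on $O$ as $v$. Minimality gives $\langle v,b-a\rangle\ge0$, that is,

$$(v_i-v_j)(a_i-a_j)\le0.$$

We may therefore renumber the coordinates within $B$ so that $v$ is nonincreasing and $a$ is nondecreasing there. Then $a$ is $d$ reversed on $B$.

The point $v-a+d\in K$ has partial sums $V_i\ge W_i$ on $O$, and $V_{p-1+j}+\rho_B(j)$ at the other indices. Since $V$ is concave on $[p-1,q]$, the latter sums are at least $(T_BW)_{p-1+j}$. So $T_BW\in\mathcal W$.

**Step 3: reaching $U$.** For $J\subseteq\{1,\dots,n-1\}$, let $W^J$ be the sequence that agrees with $W$ outside $J$ and for which $W^J-U$ is linearly interpolated across $J$. We prove that $W\in\mathcal W$ implies $W^J\in\mathcal W$ for every initial segment $J$ of the order in Step 1. The empty segment is trivial.

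Assume the claim for $J$. Let $r$ be the next index, and put $J'=J\cup\{r\}$ and $X=W^{J'}$. Let $\Lambda$ equal $1$ at $r$, vanish outside $J'$, and be linearly interpolated across $J$. Then $0\le\Lambda_i<1$ for $i\ne r$. For some real $x$ we have $W^J=X+x\Lambda$, and this sequence lies in $\mathcal W$.

Take $B=[p,q]$ from (18). Since $[p,q-1]\subseteq J'$, the sequence $X-U$ is affine on $[p-1,q]$. The equality in (18) says $(T_BU)_r=U_r$, and so $(T_BX)_r=X_r$.

It follows that $T_B(X+x\Lambda)$ agrees with $X$ outside $J'$ and equals $X_r+\lambda x$ at $r$. Here $\lambda\in[0,1)$ is a convex combination of $\Lambda_{p-1}$ and $\Lambda_q$ that does not depend on $x$. By Step 2 and the induction hypothesis,

$$\big(T_B(X+x\Lambda)\big)^J=X+\lambda x\Lambda\in\mathcal W.$$

Repeating the argument gives $X+\lambda^ix\Lambda\in\mathcal W$ for all $i\ge1$. Since $\mathcal W$ is closed, $X\in\mathcal W$, which completes the induction.

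For $J=\{1,\dots,n-1\}$ we have $W^J=U$. Hence $U\in\mathcal W$. ∎

## D Theoretical Justification of Corollary 1

The inequality $\phi^-(1,r+1)\ge0$ is equivalent to

$$\frac{U_r}r-\frac{U_{r+1}}{r+1}\ge\frac{1-d_{r+1}}r .$$

Summing over $m\le r<n$ and using $U_n=0$ gives the left side of (14). For $k=n$, the whole sequence $\delta$ is nonincreasing. Then $\omega_r=A(1,r)$ for all $r$, and equality holds.

By (6) and $\phi^-\ge0$, each $\omega_r$ is at most the mean of $\delta$ over some interval with endpoint $r$. Split $\delta$ into its entry at $\kappa$ and a nonincreasing remainder of total at most $1-\delta_\kappa$. This gives

$$\omega_r\le\frac{1-\delta_\kappa}r+\frac{\delta_\kappa}{|r-\kappa|+1}\le\frac1r+\varepsilon_r,\qquad \varepsilon_r=\delta_\kappa\max\Big\{0,\frac1{|r-\kappa|+1}-\frac1r\Big\}.$$

The ranges $r<\kappa$ and $r\ge\kappa$ each contribute at most $\delta_\kappa\sum_{i\le\kappa}1/i\le\delta_\kappa\log_2(1+\kappa)\le1$ to $\sum_r\varepsilon_r$. Also $\sum_r\delta_r\le1$. Therefore

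$$U_m=\sum_{r<n}\Big(\min(m,r)-\frac{mr}n\Big)(\delta_r+\omega_r)\le3m+\sum_{r<n}\frac{\min(m,r)}r\le m\Big(4+\ln\frac nm\Big).$$

This proves (14). Since $1-d_{r+1}>1/3$, it also gives $U_m\ge\frac m3\ln(n/m)$.

Put $m'=\min(m,k)$. Then $D_m\ge m'/\log_2(1+m')$, and the ratio of the two sides tends to one as $m'\to\infty$. A binary label vector with $m$ relevant documents has $F(\beta)=U_m/D_m$. The estimate for binary labels follows.

For a general label vector, put $c_m=\beta^\downarrow_m-\beta^\downarrow_{m+1}\ge0$, with $\beta^\downarrow_{n+1}=0$. Then $F(\beta)=\sum_mc_mU_m$ and $\sum_mc_mD_m=1$. Since $F$ is convex, the largest optimal scale over all $P$ is $\max_mU_m/D_m$.

For $m>k$ this ratio is at most $5n/D_k$. For $m\le k$ it is at most

$$\Big(\ln\frac nm+4\Big)\frac{\ln(2m)}{\ln2}\le\frac{(\ln n+5)^2}{4\ln2}.$$

Conversely, $m=\lfloor n/2\rfloor$ gives a ratio $\Omega(n/D_k)$. By (14), $m=\lfloor\sqrt n\rfloor$ gives a ratio of at least $(1-o(1))\ln^2n/(4\ln2)$, uniformly in $k$. These bounds prove the remaining claims. ∎
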